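# Full-Period Linear Congruential Sequences Are Universal Sampling Patterns for the Discrete Fourier Transform

Claude

*Autonomous unpublished manuscript*

***Abstract*—Arithmetic sampling patterns have maximum spark, but at low sampling rates their measurement matrices contain almost parallel columns. We replace the recurrence $a\mapsto a+d$ by $a\mapsto ga+d$. For every length $N$ and every $p\le N$, we prove that any $p$ consecutive terms of a full-period linear congruential sequence modulo $N$ form a universal pattern for the Discrete Fourier Transform (DFT). An explicit multiplier $g$ gives polynomially small coherence as soon as $p$ exceeds twice the product of the primes dividing $N$ by a factor $N^{\varepsilon}$. In that range, for large $N$, basis pursuit recovers signals with random support and signs up to sparsity of order $p/\log N$. Arithmetic patterns with $p\le N/9$ fail beyond order $\sqrt p$. For odd prime $N$, we also obtain folded universal patterns for the Discrete Sine Transform Type-I even (DST1e), with small coherence when $p\ge N^\varepsilon$. They exist for all $p<N$ if $N\equiv3\pmod 4$, and for $p\le (N-1)/4$ otherwise.**

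***Index Terms*—Compressed sensing, universal sampling pattern, spark, coherence, linear congruential sequence, DFT, DST.**

## I. INTRODUCTION

A set of $p$ rows of a transform matrix is a *universal sampling pattern* if the resulting matrix has *maximum spark*, that is, if any $p$ of its columns are linearly independent. Such samples determine every signal with at most $p/2$ nonzero entries [4]. Arithmetic sequences with difference coprime to $N$ are universal for the DFT of length $N$ (see [3]). Domínguez-Jiménez obtained folded versions for the type-I cosine transform [2] and for the DST1e [1], and asked which difference $d$ is best for compressed sensing (CS) solvers.

For unstructured supports, changing $d$ cannot help, because it only permutes the columns, up to factors of modulus one. When $p$ is small compared with $N$, some columns are almost parallel for every $d$. The underlying design problem is therefore to find patterns that are both universal and incoherent.

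For the DFT of prime length, every pattern is universal by Chebotarëv's theorem [5]. An analogue holds for even and odd signals of prime period [10]. For prime-power lengths, the universal patterns are those uniformly distributed modulo every divisor of $N$ [6], [7]. This criterion already fails for $N=10$ [6]. For other lengths there are special families related to vanishing sums of roots of unity [8], and results on principal minors [9]. We know of no published family of incoherent universal patterns for common lengths such as $10^k$ or $30^k$.

In this paper we show that the classical pseudorandom number generator provides one. The contributions are the following.

- For every $N$, **every segment of at most $N$ terms of a full-period linear congruential sequence is universal for the DFT** (Theorem 2). The sequence need not be arithmetic when $N$ is divisible by 8 or by the square of an odd prime.
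- The method also covers the DFT of length $mq$, with $q$ an odd prime not dividing $m$ and $p\le(q-1)/\gcd(q-1,m)$. It covers the DST1e with $N$ an odd prime, with $p\le(N-1)/4$ required when $N\equiv1\pmod4$ (Theorems 3 and 4).
- These patterns are incoherent once $p$ is large enough (Theorems 5 and 6). Suppose that the prime factors of $N$ lie in a fixed finite set. Then an explicit multiplier gives polynomially small coherence for all $p\ge N^\varepsilon$, and coherence within a factor $O(\log N)$ of the optimum at any fixed rate $p/N\in(0,1)$.

The key observation is that one step of the generator acts on the rows of the transform by a field automorphism followed by a scaling of the columns. The rank argument that follows is the one behind Moore determinants, skew Vandermonde matrices [12] and Gabidulin codes in characteristic zero [13]. Our contribution is its use for universal sampling. The coherence estimates use classical completion and differencing methods for exponential sums [14]–[16], and a theorem of Bourgain [17].

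Section II defines the patterns, and Section III proves that they are universal. Section IV studies their coherence and the behavior of basis pursuit (BP). Section V concludes.

## II. DESIGN OF THE CONGRUENTIAL PATTERNS

Write $e(x)=\exp(2\pi\mathrm jx)$. Fix a modulus $P$ and integers $g,d,a_0$, with $g$ coprime to $P$. The *linear congruential sequence* with these parameters is

$$a_{i+1}\equiv g\,a_i+d \pmod P,\qquad i\ge0. \tag{1}$$

It is purely periodic, and we call its set of values its *orbit*. The choice $g=1$ gives an arithmetic sequence.

Put $[i]=1+g+\dots+g^{i-1}$, with $[0]=0$. Then

$$a_i\equiv a_0+(a_1-a_0)[i]\pmod P, \tag{2}$$

$$[i+h]-[i]=g^i[h]=[h]+(g-1)[h][i]. \tag{3}$$

Let $P^*$ be the product of the primes dividing $P$, doubled if $4\mid P$. The Hull–Dobell theorem [11] states that (1) has period $P$ if and only if

$$\gcd(d,P)=1\quad\text{and}\quad P^*\mid g-1. \tag{4}$$

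We use three families. In each one, the sampling pattern consists of the first $p$ indices.

- **Type A (DFT of any length $N\ge2$).** Take $P=N$ and parameters satisfying (4). The standard choice is $g=N^*+1$, $d=1$, $a_0=0$.

- **Type B (DFT of length $N=mq$, with $q$ an odd prime not dividing $m$).** Take $P=mq$. We require that (4) holds with $m$ in place of $P$, that $g$ is a primitive root modulo $q$, and that $a_1\not\equiv a_0\pmod q$. Such a $g$ exists by the Chinese remainder theorem, and $d=1$, $a_0=0$ are then admissible. By (2),
$$a_i\equiv\alpha+\beta g^i\pmod q,\qquad \beta\not\equiv0. \tag{5}$$
We denote by $t=(q-1)/\gcd(q-1,m)$ the order of $g^m$ modulo $q$.

- **Folded type (DST1e, with $N$ an odd prime).** Take $P=2N$, $d=N$, $a_0=1$, and an odd primitive root $g$ modulo $N$. This is a type B sequence with $m=2$, $q=N$ and $t=(N-1)/2$. Since $a_i\equiv g^i\pmod N$, no term is a multiple of $N$. Following [1], we replace $a_i$ by the unique index $k_i\in\{1,\dots,N-1\}$ with $k_i\equiv\pm a_i\pmod{2N}$.

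**Proposition 1:** *If $N\equiv3\pmod4$ is prime, the folded indices $k_0,\dots,k_{N-2}$ are a permutation of $1,\dots,N-1$.*

*Proof:* Suppose that $k_i=k_l$. The parity of $a_i$ alternates, so $i\equiv l\pmod2$. Also $g^i\equiv\pm g^l\pmod N$, so $i\equiv l$ modulo $(N-1)/2$. This last number is odd, hence $i\equiv l\pmod{N-1}$. $\square$

### A. Examples

For the DFT of length $N=1000$ we have $N^*=20$. The standard recurrence $a\mapsto21a+1$ gives

$$0,\ 1,\ 22,\ 463,\ 724,\ 205,\ 306,\ 427,\ 968,\ 329,\ \dots$$

For the DST1e with $N=11$, take $g=7$. Modulo 22 the sequence is $1,18,5,2,3,10,15,6,9,8$, which folds to

$$1,\ 4,\ 5,\ 2,\ 3,\ 10,\ 7,\ 6,\ 9,\ 8.$$

We will see that every initial segment of either ordering is universal.

## III. PERFECT RECOVERY FROM THE DFT AND DST1e DOMAINS

The DFT matrix has entries $\zeta^{kn}$, where $\zeta=e(-1/N)$ and $k,n$ are taken modulo $N$. The DST1e matrix has entries $\sin(\pi kn/N)$, with $1\le k,n\le N-1$. Both have orthogonal rows, of squared norms $N$ and $N/2$, respectively. Folding an index changes a sine row at most by a sign.

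The first result says that, on any set of columns, the first rows of a congruential sequence are as independent as its whole orbit allows.

**Theorem 1:** *Let $B$ be a nonempty set of column indices. Consider either of the following cases.*

*(a) The sequence (1) has $P=N$, and $\mathbf r_i=(\zeta^{a_in})_{n\in B}$.*

*(b) The sequence (1) has $P=2N$ and $d=N$, and $\mathbf r_i=(\sin(\pi a_in/N))_{n\in B}$.*

*Let $\rho$ be the rank of the family of all $\mathbf r_i$, $i\ge0$. Then, for every $p$, the vectors $\mathbf r_0,\dots,\mathbf r_{p-1}$ have rank $\min(p,\rho)$.*

*Proof:* Let $\xi=e(-1/P)$ and $K=\mathbb Q(\xi)$. In case (b), multiply all the rows by $-2\mathrm j$, so that their entries become $\xi^{a_in}-\xi^{-a_in}$. In both cases the rows now lie in $K^B$. Ranks over $K$ and over $\mathbb C$ coincide, because they are determined by minors.

Since $g$ is coprime to $P$, the field $K$ has an automorphism $\sigma$ with $\sigma(\xi)=\xi^g$. Define $T:K^B\to K^B$ by

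$$(T\mathbf v)_n=\xi^{dn}\,\sigma(v_n).$$

This map is additive, and $T(c\mathbf v)=\sigma(c)\,T\mathbf v$ for $c\in K$. Moreover,

$$T\mathbf r_i=\mathbf r_{i+1}. \tag{6}$$

In case (a), this is the identity $\xi^{dn}\xi^{ga_in}=\xi^{a_{i+1}n}$. In case (b), it follows in the same way because $\xi^{dn}=\xi^{-dn}=(-1)^n$.

Let $l$ be the first index for which $\mathbf r_l$ lies in the $K$-span $V$ of $\mathbf r_0,\dots,\mathbf r_{l-1}$. These $l$ vectors are independent. By (6),

$$T\Big(\sum_{i<l}c_i\mathbf r_i\Big)=\sum_{i<l}\sigma(c_i)\,\mathbf r_{i+1}\in V.$$

Thus $T$ maps $V$ into itself, and so $V$ contains every $\mathbf r_i$. It follows that $l=\rho$, which proves the claim. $\square$

We can now prove the main result.

**Theorem 2:** *Let $N\ge2$ be any integer, and consider the sequence (1) with $P=N$. The following are equivalent.*

*(i) The parameters satisfy (4).*

*(ii) For every $1\le p\le N$, any $p$ consecutive terms are distinct and form a universal sampling pattern for the DFT of length $N$.*

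*Proof:* Assume (i), and let $B$ be any set of $p$ columns. The orbit contains every row of the DFT matrix. This matrix is invertible, so $\rho=p$. By Theorem 1, the submatrix with rows $a_0,\dots,a_{p-1}$ and columns $B$ is invertible. Condition (4) does not involve $a_0$, so the same holds from any starting point.

Conversely, (ii) with $p=N$ shows that the period is $N$, which gives (4). $\square$

*Remark 1:* The case $g=1$ is the Vandermonde argument for arithmetic patterns. For prime powers, Theorem 2 can also be deduced from [6], [7]. Those proofs reduce modulo the single prime dividing $N$, whereas Theorem 1 allows any number of prime factors.

If $N$ is square-free, (4) forces $g\equiv1\pmod N$. Type B sequences give further patterns for such lengths. To handle their orbits we use Chebotarëv's theorem [5]: if $\eta$ is a primitive root of unity of prime order $q$, every square submatrix of $(\eta^{kn})_{k,n \bmod q}$ is invertible.

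**Lemma:** *Consider a type B sequence modulo $P=mq$. In the DFT of length $P$, restricted to the rows of the orbit, any $t$ columns are independent.*

*Proof:* Write $e(-1/P)=\omega\eta$, where $\omega$ and $\eta$ are primitive roots of unity of orders $m$ and $q$. Let $\mathbf x$ have at most $t$ nonzero entries, and suppose that all rows of the orbit annihilate it. For $r$ modulo $m$ and $v$ modulo $q$, put

$$z_r(v)=\sum_{n\equiv v\ (\mathrm{mod}\ q)}x_n\,\omega^{rn}.$$

The indices $i$ with $a_i\equiv r\pmod m$ form one residue class modulo $m$. By (5), the corresponding $a_i$ take $t$ distinct values modulo $q$. For each of them,

$$\sum_v z_r(v)\,\eta^{a_iv}=0.$$

Since $z_r$ has at most $t$ nonzero entries, Chebotarëv's theorem gives $z_r=0$ for every $r$.

Now fix $v$. The indices $n\equiv v\pmod q$ run once through all residues modulo $m$. The DFT of length $m$ is invertible, so all these $x_n$ vanish. $\square$

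**Theorem 3:** *Let $N=mq$, with $q$ an odd prime not dividing $m$. For every $p\le t=(q-1)/\gcd(q-1,m)$, the first $p$ terms of a type B sequence form a universal pattern for the DFT.*

*Proof:* By the Lemma, $\rho=p$ for every set of $p$ columns. Apply Theorem 1(a). $\square$

*Remark 2:* Some bound on $p$ is needed. For $N=10$, $g=3$, $d=1$, the orbit of 0 is $0,1,4,3$. This is exactly the uniformly distributed but non-universal pattern found in [6].

**Theorem 4:** *Let $N$ be an odd prime. Assume that $p\le N-1$ if $N\equiv3\pmod4$, and that $p\le(N-1)/4$ if $N\equiv1\pmod4$. Then the folded indices $k_0,\dots,k_{p-1}$ are distinct and form a universal pattern for the DST1e.*

*Proof:* By Theorem 1(b), it suffices to show that $\rho=p$ for every set of $p$ columns. If $N\equiv3\pmod4$, this follows from Proposition 1 and the invertibility of the DST1e.

Let $N\equiv1\pmod4$, and let $\mathbf x$ be a $p$-sparse vector annihilated by all the sine rows of the orbit. Extend $\mathbf x$ to an odd vector modulo $2N$, with zeros at $0$ and $N$. The extension has at most $2p\le t$ nonzero entries. Its DFT at $a_i$ equals

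$$-2\mathrm j\sum_{n=1}^{N-1}x_n\sin(\pi a_in/N)=0.$$

The Lemma, with $m=2$ and $q=N$, gives $\mathbf x=\mathbf 0$. $\square$

## IV. COHERENCE AND BEHAVIOR OF BASIS PURSUIT

The *coherence* $\mu$ is the largest modulus of the inner product of two distinct normalized columns. BP, which minimizes the $\ell_1$ norm over all complex vectors with the given samples, recovers every $s$-sparse signal when the columns are normalized and $s<(1+1/\mu)/2$ [4].

Put

$$S(b)=\sum_{i=0}^{p-1}e(ba_i/P),\qquad \Sigma=\max_{b\not\equiv0\ (\mathrm{mod}\ P)}|S(b)|.$$

For the DFT we have $\mu=\Sigma/p$.

### A. Coherence of the proposed patterns

**Theorem 5:** *Consider a type A pattern with $1\le p\le N$. Let $R=\gcd(g-1,N)$, so that $R=N^*$ for the standard choice.*

*(i) We always have $\mu\le\sqrt{NR}\,\ln N/p$.*

*(ii) If $\varepsilon>0$ and $p\ge RN^\varepsilon$, then $\mu\le4N^{-\delta}$, where $\delta=(\varepsilon/5)\,2^{-\lceil5/\varepsilon\rceil}$.*

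*(iii) If $p\le R/2$, then $\mu\ge2/\pi$.*

*Proof:* The sequence $[i]$ satisfies (1) with $d=1$, and condition (4) passes to every divisor $D$ of $N$. Hence $[i]$ has period $D$ modulo $D$, and takes each residue once per period. In particular, $D\mid[h]$ if and only if $D\mid h$. As this holds for all divisors of $N$, we get $\gcd(D,[h])=\gcd(D,h)$.

The number $a_1-a_0\equiv(g-1)a_0+d$ is coprime to $N$. By (2), each $|S(b)|$ with $b\not\equiv0$ is therefore equal to $|\sum_{i<p}f(i)|$, where

$$f(i)=e(c[i]/D),\qquad D\mid N,\quad \gcd(c,D)=1,$$

and $D>1$. We call $D$ the *level* of $f$. A function of level $D>1$ sums to zero over any $D$ consecutive integers.

Put $D'=D/\gcd(D,g-1)$, so that $D'\ge D/R$. By (3), the product $f(i+h)\overline{f(i)}$ is a constant of modulus one times a function of level

$$D_h=D'/\gcd(D',h). \tag{7}$$

(i) Let $G(k)=\sum_{i\bmod D}f(i)e(-ki/D)$. Then $G(0)=0$, and

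$$|G(k)|^2\le\sum_{h\bmod D}\Big|\sum_{i\bmod D}f(i+h)\overline{f(i)}\Big|\le DR.$$

Indeed, by (7) the inner sum vanishes unless $D'\mid h$, and there are $D/D'\le R$ such values of $h$. Fourier inversion and summation of geometric series give

$$\Big|\sum_{i<p}f(i)\Big|\le\frac{\sqrt{DR}}{D}\sum_{k=1}^{D-1}\frac1{\sin(\pi k/D)}\le\sqrt{DR}\,\ln D.$$

(ii) Let $X=(p/R)^{1/5}$, so that $X\ge N^{\varepsilon/5}>1$. Let $W(D)$ be the maximum of $p^{-1}|\sum_{i\in J}f(i)|$ over all $f$ of level $D$ and all intervals $J$ of at most $p$ nonnegative integers. We prove by induction on $k\ge0$ that, for divisors $D$ of $N$,

$$W(D)\le4X^{-2^{-k}}\quad\text{whenever}\quad1<D\le X^{k-1}p. \tag{8}$$

If $1<D\le p/X$, removing complete periods gives $W(D)\le D/p\le1/X$. This proves (8) for $k=0$, and covers these values of $D$ for every $k$.

Assume (8) for some $k$, and let $p/X<D\le X^kp$. Then $D'>X^4$. We first choose a divisor $u$ of $D'$ such that

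$$u\le X^2,\qquad u\,\gcd(D,g-1)\ge X.$$

If $\gcd(D,g-1)\ge X$, take $u=1$. Otherwise every prime factor of $D$ is less than $X$, because it divides $\gcd(D,g-1)$. In that case, multiply the prime factors of $D'$ one at a time, with multiplicity, until the product first reaches $X$.

Let $H=\lfloor X\rfloor$. For $1\le h<H$ we have $uh<D'$. Hence (7) gives

$$1<D_{uh}\le D'/u\le D/X,$$

and the induction hypothesis applies to each level $D_{uh}$.

Shifting $J$ by $uh$ changes the sum of $f$ by at most $2uh$. Averaging over $0\le h<H$ gives

$$\Big|\sum_{i\in J}f(i)\Big|\le uH+\frac1H\sum_{i\in J}\Big|\sum_{h=0}^{H-1}f(i+uh)\Big|.$$

Apply the Cauchy–Schwarz inequality to the sum over $i$, and expand the square. The terms with $h\ne h'$ are sums of functions of level $D_{u|h-h'|}$ over translates of $J$. Therefore

$$W(D)\le\frac{uH}{p}+\Big(\frac1H+4X^{-2^{-k}}\Big)^{1/2}.$$

Since $uH/p\le1/X$ and $1/H\le2/X$, the right side is at most $(1+\sqrt6)X^{-2^{-k-1}}$. This completes the induction.

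For $k=\lceil5/\varepsilon\rceil$ we have $X^{k-1}p\ge X^k\ge N$. So (8) covers every level $D>1$, and (ii) follows.

(iii) Modulo $R$ we have $a_i\equiv a_0+di$. Take $b=d'N/R$, where $dd'\equiv1\pmod R$. Then

$$|S(b)|=\frac{\sin(\pi p/R)}{\sin(\pi/R)}\ge\frac{2p}{\pi}.\qquad\square$$

*Remark 3:* Parts (ii) and (iii) locate the onset of incoherence for type A patterns at $p\approx R$, up to a factor $N^\varepsilon$. Moreover, every $p\times N$ matrix obeys the Welch bound $\mu^2\ge(N-p)/(p(N-1))$ [18]. If $p=\gamma N$ with $0<\gamma<1$, part (i) is within a factor $\sqrt{R/(\gamma(1-\gamma))}\,\ln N$ of this bound. For all lengths $N=2^a3^b5^c$, the standard choice has $R\le60$.

For the other two families we use two known estimates. Let $q$ be prime, let $\theta$ have order $t$ modulo $q$, and let $c\not\equiv0\pmod q$. For $L\le t$, put $E=|\sum_{l<L}e(c\theta^l/q)|$.

- We always have $E\le\sqrt q\,(1+\ln q)$ [14].
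- For every $\varepsilon>0$ there are $C,\delta>0$, depending only on $\varepsilon$, such that $E\le CLq^{-\delta}$ whenever $L\ge q^\varepsilon$ [17].

**Theorem 6:** *For every $\varepsilon>0$ there are $C,\delta>0$ with the following properties.*

*(i) A type B pattern with $mN^\varepsilon\le p\le t$ has $\mu\le CN^{-\delta}$.*

*(ii) A folded pattern as in Theorem 4 has $\mu\le6\sqrt N(1+\ln N)/p$. If $p\ge N^\varepsilon$, it also has $\mu\le CN^{-\delta}$.*

*Proof:* In both cases $P=mq$, $q\le N$ and $p\le mt$. Write

$$e(ba/P)=e(b_1a/m)\,e(b_2a/q).$$

If $b_2\equiv0\pmod q$, then $b_1\not\equiv0\pmod m$. Any $m$ consecutive terms of $S(b)$ then sum to zero, so $|S(b)|\le m$.

Otherwise, split $S(b)$ according to $i$ modulo $m$. By (5), the modulus of each part is a sum $E$ with $\theta=g^m$ and $\lfloor p/m\rfloor\le L\le t$. The first estimate gives

$$\Sigma\le m\sqrt q\,(1+\ln q).$$

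Under either lower bound on $p$, we have $m/p\le2N^{-\varepsilon}$. For large $N$, we also have $q^{\varepsilon/2}\le N^{\varepsilon/2}\le L<q$. The second estimate then gives $\Sigma\le CpN^{-\delta}$, with new constants. Small $N$ are absorbed into $C$. This proves (i).

For the DST1e, the inner product of columns $n$ and $n'$ is

$$\tfrac12\operatorname{Re}\big(S(n-n')-S(n+n')\big).$$

Its modulus is at most $\Sigma$ if $n\ne n'$, and it is at least $(p-\Sigma)/2$ if $n=n'$. Hence $\mu\le3\Sigma/p$ when $\Sigma\le p/3$. The same inequality is trivial when $\Sigma>p/3$. This proves (ii). $\square$

### B. Comparison with arithmetic patterns

A *random $s$-sparse signal* has a uniformly distributed support of size $s$, independent uniform signs $\pm1$, and arbitrary nonzero magnitudes. This includes the general sparse model simulated in [1].

We use the following result [18, Thm. 14.5], which goes back to Tropp and to Candès and Plan. There is an absolute constant $c_0>0$ with this property. Let $\mathbf A$ have $n$ unit columns, and let $0<\nu<1$. If both $\mu$ and $s\|\mathbf A\|_2^2/n$ are at most $c_0/\ln(n/\nu)$, then BP recovers a random $s$-sparse signal with probability at least $1-\nu$.

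**Corollary:** *There is an absolute constant $c>0$ such that the following holds. Fix $\varepsilon>0$, and let $N$ be sufficiently large. Consider one of these patterns, with normalized columns:*

- *type A, with $RN^\varepsilon\le p\le N$;*
- *type B, with $mN^\varepsilon\le p\le t$;*
- *a folded pattern as in Theorem 4, with $p\ge N^\varepsilon$.*

*The pattern is universal. Moreover, for $s\le cp/\ln N$, BP recovers a random $s$-sparse signal with probability at least $1-1/N$.*

*Proof:* Universality was proved in Section III. Theorems 5 and 6 give $\mu=O(N^{-\delta})$. Orthogonality of the rows gives $\|\mathbf A\|_2^2=N/p$ for the DFT. For the DST1e and large $N$, the squared column norms before normalization are at least $p/3$, so $\|\mathbf A\|_2^2\le3N/(2p)$. Apply the quoted result with $\nu=1/N$. $\square$

Arithmetic patterns at low rates already fail beyond sparsity of order $\sqrt p$. The reason is the familiar resolution limit for low-pass measurements.

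**Proposition 2:** *Consider the DFT pattern $\{a_0+di:0\le i<p\}$, with $\gcd(d,N)=1$ and $1\le p\le N/9$. BP fails on some 2-sparse signal. For $s\ge2$, it recovers a random $s$-sparse signal with probability at most*

$$\frac{36p}{s(s-1)}+\frac2{N-3}.$$

*Proof:* Suppose that the real signal $\mathbf x$ is an $\ell_1$ minimizer. By convex duality, there is a polynomial $F(\theta)=\sum_{i<p}\lambda_i\exp(\mathrm ji\theta)$ such that $\zeta^{-a_0n}F(2\pi dn/N)$ has modulus at most 1 for all $n$, and equals $\operatorname{sign}x_n$ on the support.

Bernstein's inequality gives $\|F'\|_\infty\le p\|F\|_\infty$. Hence $\|F\|_\infty\le1+(\pi p/N)\|F\|_\infty$, and so $\|F'\|_\infty\le2p$.

Let $L=\lfloor N/(9p)\rfloor\ge1$. Call two distinct columns $n,n'$ *close* if $dn$ and $dn'$ have cyclic distance at most $L$ modulo $N$. The corresponding values of $F$ differ by at most $4\pi/9<\sqrt2$. On the other hand, one of the two numbers $|\zeta^{a_0n}\pm\zeta^{a_0n'}|$ is at least $\sqrt2$. So for each close pair we can fix a relative sign that never occurs in a minimizer. This proves the first claim.

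Now list the support of the random signal in random order. Let $Z$ count the pairs of entries that are close and have the forbidden relative sign. Each pair has this property with probability $L/(N-1)$. Since $L\ge N/(18p)$,

$$\mathbb EZ=\binom s2\frac L{N-1}\ge\frac{s(s-1)}{36p}.$$

Condition on the positions and signs of one member of a pair and of at most two entries outside it. The probability for that pair is then at most $L/(N-3)$. Therefore

$$\operatorname{Var}Z\le\mathbb EZ+\frac{2(\mathbb EZ)^2}{N-3}.$$

Recovery requires $Z=0$, and Chebyshev's inequality gives the stated bound. $\square$

*Remark 4:* The folded arithmetic sequences of [1] are also coherent at low rates. For $d$ coprime to $2N$, the matrix $(\sin(\pi din/N))$, $1\le i\le p$, is a signed column permutation of the one with $d=1$. In the latter, the second column is the first one multiplied entrywise by $2\cos(\pi i/N)$. Hence $\mu\ge\cos(\pi p/N)$ for $p\le N/2$, whatever the difference $d$.

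## V. CONCLUSIONS

Every full-period linear congruential sequence orders the rows of the DFT so that all consecutive segments are universal, for any length $N$. When $p\ge N^*N^\varepsilon$, the standard multiplier also gives polynomially small coherence. For large $N$, BP then handles random signals of sparsity of order $p/\log N$, compared with at most order $\sqrt p$ for arithmetic patterns with $p\le N/9$. In the ranges of Theorems 3, 4 and 6, the same rank argument gives incoherent universal patterns for DFT lengths with a large prime factor and for the DST1e with prime $N$.

We have not proved a restricted isometry property beyond what coherence implies. Nor do we give an efficient decoder at $s=p/2$, which arithmetic patterns have through Prony's method. The construction does not cover the DST1e with composite $N$, and it does not give incoherent patterns for square-free lengths with only small prime factors.
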